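\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bbX}{\mathbb X}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\real}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calN}{\mathcal N}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}

\begin{document}

\title{A short proof of the oracle properties of sparse estimation\\
for the generalized exponential marked Hawkes process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Goda's theorem on the P-O estimator for the generalized
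exponential marked Hawkes process. The estimator has the oracle properties, its
normalized error has bounded moments, and the probability of a wrong selection
decays faster than any power of the observation time $T$. Nuisance parameters are
allowed, and the zero components may lie on the boundary of the parameter space.
The proof rests on one estimate: the derivatives of the centred log-likelihood are
of order $\sqrt T$, uniformly over the whole parameter space. No large deviation
theorem and no general theory of penalized estimation is used.
\end{abstract}

\section{Introduction}

In a Hawkes process \cite{Hawkes}, each event raises the rate of later events. In
the generalized exponential marked Hawkes process (GEMHP) of Clinet \cite{Clinet},
the events carry marks and the excitation kernels are built from matrix
exponentials. The intensity is then driven by a Markov process, which makes
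likelihood inference tractable.

In applications many excitation coefficients vanish, and an estimator should detect
them. Following \cite{FanLi}, one asks for the oracle properties:
\begin{itemize}
\item the set of zero components is found with probability tending to one;
\item the other components are asymptotically normal, as if this set were known.
\end{itemize}
The penalized method to ordinary method (P-O) estimator of Suzuki and Yoshida
\cite{SY} takes a preliminary estimate, selects variables by penalized least
squares, and refits. Goda \cite[Theorem 4.4]{Goda} established its oracle
properties for the GEMHP, with moment bounds and with a selection error of
probability $O(T^{-L})$ for every $L$. The problem is non-standard in two ways. If
$\alpha=0$ in a kernel $\alpha e^{-\beta t}$, then $\beta$ has no true value, and
$\alpha$ lies on the boundary of its range.

The proof in \cite{Goda}, the only one we know, combines three general theories.
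Laws of large numbers for a class of functionals of the intensity, and asymptotic
normality, come from \cite{CY,Clinet}. Moment bounds come from Yoshida's polynomial
type large deviation theorem \cite{Y11}, which requires five auxiliary exponents to
be balanced. Selection is handled by adapting four theorems of \cite{SY}, with a
separate argument at the boundary. The streamlined theory in \cite{Y21} still
derives its large deviation inequality from \cite{Y11}. Limit laws and selection
consistency for more general boundaries and for non-identifiable models are studied
in \cite{YY1,YY2}.

We argue directly. Let $l_T$ be the log-likelihood and $\bbY$ the limit of the
normalized log-likelihood ratio. We show that
$R_T=T^{-1/2}\sup|\partial_\theta(l_T-T\bbY)|$ has bounded moments. Since
$\bbY\le-\chi|\theta-\theta^*|^2$ by hypothesis, the mean value theorem gives
\begin{equation}\label{key}
 l_T(\theta,\nu)-l_T(\theta^*,\nu)\le
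 R_T\sqrt T\,|\theta-\theta^*|-\chi T|\theta-\theta^*|^2
\end{equation}
for all $\theta$ and all values $\nu$ of the nuisance parameter. Every maximizer
therefore satisfies $\sqrt T|\theta-\theta^*|\le R_T/\chi$, whether or not it is on
the boundary. Correct selection is then a deterministic consequence of a bound on
$R_T$. Apart from the ergodicity in terms of which the theorem is stated, we quote
only Sobolev's inequality, a martingale moment inequality and the martingale
central limit theorem.

The individual devices are known. Playing quadratic growth against a Lipschitz
perturbation is standard in optimization \cite[Section 4.4]{BS}. Moments of
estimators were obtained without large deviation inequalities in \cite{N,NN}.
Sobolev's inequality is used as in \cite{Y11}, and the idea of cutting off the
remote past of the intensity is taken from \cite{CY,Clinet}. The end of the proof
of Lemma \ref{lem:lln} is a continuous-time form of an argument in \cite{Rio,DD}.
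Our contribution is their combination, which makes the three theories unnecessary
here.

We obtain every conclusion of Goda's theorem. Some conventions that its proof uses
are not printed among its hypotheses, and the theorem is false if they are simply
omitted. We state them, and Remark \ref{rem:conv} compares them with \cite{Goda}.

Section \ref{sec:model} recalls the process. Section \ref{sec:po} derives the
properties of the P-O estimator from \eqref{key}, and Section \ref{sec:app}
contains the main theorem. Section \ref{sec:ex}, which the proof does not use,
gives examples concerning the conventions. The proofs are in Appendix
\ref{sec:proofs}.

\section{Generalized exponential marked Hawkes process}\label{sec:model}

Let $\bar N=(\bar N^1,\dots,\bar N^d)$ be a marked point process on
$(0,\infty)\times\bbX$ whose components have no common jumps. Let $X_t$ be the
latest mark at time $t$, starting from an initial mark $X_0$. We work in the
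filtration $(\calF_t)$ generated by $X_0$ and $\bar N$, to which all our statistics
are adapted. The process is a linear GEMHP if $\bar N^i$ has compensator
$\lambda^i_tQ_i(X_{t-},dy)\,dt$, where $Q_i$ is a Markov kernel and
\begin{equation}\label{intensity}
 \lambda^i_t=\mu_i(X_{t-})+\sum_{j=1}^d\int_{(0,t)\times\bbX}
 k_{ij}(t-s)g_{ij}(y)\,\bar N^j(ds,dy).
\end{equation}
Here $k_{ij}(s)=\ip{A_{ij}}{e^{-sB_{ij}}}$ is a Frobenius inner product of
matrices, and the functions $\mu_i$, $g_{ij}$, $k_{ij}$ are non-negative. Put
\[
 \calE^{ij}_t=\int_{(0,t]\times\bbX}e^{-(t-s)B_{ij}}g_{ij}(y)\,\bar N^j(ds,dy),
 \qquad Z_t=(\calE_t,X_t).
\]
Given $\calF_t$, the law of the points after $t$ depends only on $Z_t$, and $Z$ is
a Markov process \cite[Proposition 3.2]{Clinet}. Let $P^t$ be its semigroup and $K$
the convex cone generated by the possible values of $\calE$. For an array
$w=(w_{ij})$ of matrices we write $e^{-tB}w=(e^{-tB_{ij}}w_{ij})$ and
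$\ip Aw=\sum_{i,j}\ip{A_{ij}}{w_{ij}}$.

Goda imposes stability conditions [L1]--[L2] and non-degeneracy conditions
[ND1]--[ND2]. We use them only through the following two properties.
\begin{description}
\item[\textnormal{[V1]}] Each $\mu_i$ is positive. There are a function $f_X\ge0$
and constants $\bar c,C>0$ such that
$\int e^{\bar cf_X(y)}Q_i(x,dy)\le Ce^{\bar cf_X(x)}$ for all $i$ and $x$.
\item[\textnormal{[V2]}] There are an invariant law $\pi$, an array $v$ and
constants $\eta,c,C>0$ such that, with $V(w,x)=\exp(\ip vw+\eta f_X(x))$,
\[
 \sup_{|F|\le V}\Big|\int F\,d\big(P^t(z,\cdot)-\pi\big)\Big|
 \le C(1+V(z))e^{-ct},\qquad t>0,\ z\in K\times\bbX .
\]
\end{description}
Property [V1] is contained in [ND1] and [L1]. Property [V2] is the conclusion of
Clinet's ergodic theorem \cite[Theorem 3.7]{Clinet}, as quoted in
\cite[Theorem 2.3]{Goda}. The statement to be proved already presupposes it. Indeed
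its hypotheses refer to $\eta$ and to the stationary version $\bar N'$ on
$\real\times\bbX$, for which $Z'_t$ has law $\pi$. A prime marks a quantity
computed from $\bar N'$, with the integrals above starting at $-\infty$. The
initial mark is fixed or, more generally, satisfies $Ee^{\eta f_X(X_0)}<\infty$.

\section{P-O estimator with nuisance parameter}\label{sec:po}

We keep the setting of \cite[Section 3]{Goda}. The parameter is
$\vt=(\theta,\nu)\in\Xi=\Theta\times\calN$, where
\[
 \theta=(\theta^0,\theta^1)\in\Theta=\bar\Theta^0\times\Theta^1,\qquad
 \nu=(\nu^0,\nu^1)\in\calN=\bar\calN^0\times\calN^1 .
\]
The sets $\Theta^0,\Theta^1,\calN^0,\calN^1$ are bounded, open and convex, and any
block may be absent. Selection acts on $\vt^0=(\theta^0,\nu^0)$. The parameter
$\theta$ has a true value $\theta^*$, while the nuisance parameter $\nu$ need not
have one. Let $\calJ^0$ and $\calJ^1$ index the zero and the non-zero components of
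$\theta^{0*}$. As in \cite{Goda}, we have the corresponding splitting
\[
 \theta^0=(\phi,\psi)\in\bar\Theta^0_\phi\times\bar\Theta^0_\psi=\bar\Theta^0,
 \qquad \theta^{0*}=(\phi^*,0).
\]
We write $\tau=(\phi,\theta^1)$. For a random function $l_T$ on $\Xi$, the P-O
estimator $\check\vt_T$ is computed as follows.
\begin{description}
\item[Step 1.] $\tilde\vt_T$ maximizes $l_T$ over $\Xi$.
\item[Step 2.] With $\kappa_j=\alpha_T|\epsilon_T+\tilde\vt^0_j|^{-\gamma}$ and
$\infty\cdot0=0$, the point $\hat\vt^0_T$ minimizes
\[
 \sum_j\big\{(\vt^0_j-\tilde\vt^0_j)^2+\kappa_j|\vt^0_j|^q\big\}
 \quad\text{over }\bar\Theta^0\times\bar\calN^0 .
\]
\item[Step 3.] $\check\vt_T$ maximizes $l_T$ over the $\vt\in\Xi$ such that
$\vt^0_j=0$ whenever $\hat\vt^0_j=0$.
\end{description}
The oracle estimator $\bar\vt_T$ maximizes $l_T$ over $\{\psi=0\}$. Any measurable
choice of optimizers is allowed. Let $\hat\calJ^0_T$ and $\check\calJ^0_T$ index
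the zero components of $\hat\theta^0_T$ and $\check\theta^0_T$, and let
$a_T=\max_{j\in\calJ^1}\kappa_j$ and $b_T=\min_{j\in\calJ^0}\kappa_j$. The tuning
is that of \cite[Remark 3.4]{Goda}:
\begin{description}
\item[\textnormal{[T]}] $0<q\le1$, \ $0<a<1-q+\gamma$, \
$\alpha_T\asymp T^{-(1+a)/2}$ and $0<\epsilon_T=O(T^{-1/2})$. If $\gamma<0$, then
$\epsilon_T\asymp T^{-1/2}$ and the components of $\psi$ are non-negative.
\end{description}
A family of random variables is $L^{\infty-}$-bounded if it is bounded in every
$L^p$, $p<\infty$.

\begin{assumption}\label{asm}
\begin{enumerate}
\item[\textnormal{(i)}] Inequality \eqref{key} holds on $\Xi$ for $T\ge1$, with a
constant $\chi>0$ and an $L^{\infty-}$-bounded family $R_T\ge0$.
\item[\textnormal{(ii)}] The point $\phi^*$ is interior to $\bar\Theta^0_\phi$, and
$l_T$ is $C^2$ in $\theta$. The score
$\Delta_T=T^{-1/2}\partial_\tau l_T(\theta^*,\nu)$ does not depend on $\nu$, and
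$\Delta_T\to^dN(0,\Lambda)$ with $\Lambda$ positive definite. For every
$\delta_T\to0$,
\[
 \sup_{|\theta-\theta^*|\le\delta_T,\ \nu\in\calN}
 |T^{-1}\partial_\tau^2l_T(\theta,\nu)+\Lambda|\to^p0 .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:po}
Suppose that \textnormal{[T]} and Assumption \ref{asm}\,\textnormal{(i)} hold.
\begin{enumerate}
\item[\textnormal{(i)}] The families $\sqrt T(\tilde\theta_T-\theta^*)$,
$\sqrt T(\bar\theta_T-\theta^*)$ and $\sqrt T(\check\theta_T-\theta^*)$ are
$L^{\infty-}$-bounded. We have $\sqrt Ta_T\to^p0$ and
$T^{(2-q)/2}b_T\to^p\infty$. For each $L>0$ there is $C_L$ such that
\[
 P\big[\hat\calJ^0_T=\check\calJ^0_T=\calJ^0\big]\ge1-C_LT^{-L},\qquad T>0 .
\]
\item[\textnormal{(ii)}] If Assumption \ref{asm}\,\textnormal{(ii)} also holds,
then $\sqrt T(\bar\tau_T-\tau^*)$ and $\sqrt T(\check\tau_T-\tau^*)$ converge in
law to $N(0,\Lambda^{-1})$.
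\end{enumerate}
\end{theorem}

\section{Application to GEMHP}\label{sec:app}

Now let $\mu_i,g_{ij},A_{ij},B_{ij}$ depend on $\vt$, the real parts of the
eigenvalues of $B_{ij}(\vt)$ being bounded below by a positive constant. Let the
mark kernels have densities $p_i(x,y,\vt)$ with respect to a measure $\rho$. Define
$\lambda^i_t(\vt)$ by \eqref{intensity}, put
$f^i_t(y,\vt)=\lambda^i_t(\vt)p_i(X_{t-},y,\vt)$, and let
\[
 l_T(\vt)=\sum_{i=1}^d\Big\{\int_{(0,T]\times\bbX}\log f^i_t(y,\vt)\,
 \bar N^i(dt,dy)-\int_0^T\lambda^i_t(\vt)\,dt\Big\}.
\]
The data follow $\vt^*=(\theta^*,\nu^*)$, where $\nu^*\in\calN$ is arbitrary, so
$f^i_t(y,\theta^*,\nu)$ does not depend on $\nu$. Symbols without a parameter refer
to a fixed such $\vt^*$. The limit field is
\[
 \bbY(\vt)=\sum_{i=1}^dE\Big[\int_\bbX f'^i_0(y,\vt^*)
 \log\frac{f'^i_0(y,\vt)}{f'^i_0(y,\vt^*)}\,\rho(dy)
 -\lambda'^i_0(\vt)+\lambda'^i_0(\vt^*)\Big],
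\]
and $\bbY(\theta^*,\nu)=0$. Let $\calD$ be the set of partial derivatives in $\vt$
of order $0$ to $3$ that differentiate at most once in $\nu$. Goda's hypotheses
read as follows.
\begin{description}
\item[\textnormal{[AH1]}] The functions $\mu_i,g_{ij},A_{ij},B_{ij},p_i$ are $C^4$
in $\vt$ up to the boundary of $\Xi$. For each $\vt$, the zero sets of
$f^i_t(y,\vt)$ and $f^i_t(y,\vt^*)$ agree $dt\,\rho(dy)\,dP$-a.e.
\item[\textnormal{[AH2]}] For each $p>1$ there is $C_p$ such that, for all
$D\in\calD$ and all $i,j,x,\vt$, the following are at most $C_pe^{\eta f_X(x)}$:
\begin{gather*}
 |D\mu_i(x,\vt)|^p,\qquad \mu_i(x,\vt)^{-p}1_{\{\mu_i(x,\vt)\ne0\}},\qquad
 |Dg_{ij}(x,\vt)|^p,\\
 \int|D\log p_i(x,y,\vt)|^p\,Q_i(x,dy).
\end{gather*}
\item[\textnormal{[AH3]}] For some $\chi>0$,
$\bbY(\theta,\nu)\le-\chi|\theta-\theta^*|^2$ on $\Xi$.
\end{description}
For asymptotic normality, and only there, the submodel $\{\psi=0\}$ has to be
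regular in the usual sense.
\begin{description}
\item[\textnormal{[R]}] (i) $\phi^*$ is interior to $\bar\Theta^0_\phi$.
(ii) $\partial_\tau f^i_t(y,\theta^*,\nu)$ does not depend on $\nu$, as is the case
when $\nu$ drops out of the submodel.
(iii) At $\theta^*$, the identity $\int p_i(x,y,\vt)\rho(dy)=1$ can be
differentiated twice in $\tau$ under the integral sign.
\end{description}

The estimate behind the whole proof is the following.

\begin{theorem}\label{thm:est}
Under \textnormal{[V1]--[V2]} and \textnormal{[AH1]--[AH2]}, $\bbY$,
$\partial_\theta\bbY$ and $\partial^2_\theta\bbY$ are continuous on $\bar\Xi$, and
for $n=1,2$ the family
\[
 T^{-1/2}\sup_{\vt\in\Xi}\big|\partial^n_\theta(l_T-T\bbY)(\vt)\big|,\qquad T\ge1,
\]
is $L^{\infty-}$-bounded.
\end{theorem}

We can now state the main theorem.

\begin{theorem}[{Goda \cite[Theorem 4.4]{Goda}}]\label{thm:main}
Assume \textnormal{[V1]--[V2]}, \textnormal{[AH1]--[AH3]} and \textnormal{[T]}.
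Then Assumption \ref{asm}\,\textnormal{(i)} holds. Under \textnormal{[R]},
Assumption \ref{asm}\,\textnormal{(ii)} holds with
$\Lambda=-\partial^2_\tau\bbY(\theta^*,\nu^*)$, for any $\nu^*$. Thus Theorem
\ref{thm:po} applies, and in particular:
\begin{enumerate}
\item[\textnormal{(i)}] under \textnormal{[R]},
$\sqrt T\{(\check\theta^0_{\calJ^1},\check\theta^1_T)-(\phi^*,\theta^{1*})\}
\to^dN(0,\Lambda^{-1})$;
\item[\textnormal{(ii)}] $\sqrt T(\check\theta_T-\theta^*)$ is
$L^{\infty-}$-bounded, and for each $L>0$ there is $C_L$ such that
$P[\check\calJ^0_T=\calJ^0]\ge1-C_LT^{-L}$ for all $T>0$.
\end{enumerate}
\end{theorem}

Goda's statement also asserts \cite[Assumption 3.2]{Goda}. Part (iv) of that
assumption follows from [T], with $\gamma-a$ as its exponent. The other parts are
the conclusions of Theorem \ref{thm:po} on $\tilde\theta_T$, $\bar\theta_T$, $a_T$
and $b_T$.

\begin{remark}
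The large deviation inequality \cite[Theorem 4.3]{Goda} is a by-product. If
$R_T<\chi r-1$, then \eqref{key} gives
\[
 \sup_{|u|\ge r,\ \nu\in\calN}
 \{l_T(\theta^*+u/\sqrt T,\nu)-l_T(\theta^*,\nu)\}\le r(R_T-\chi r)<-r .
\]
By Markov's inequality, $P[R_T\ge\chi r-1]\le C_Lr^{-L}$ for $T\ge1$. For $T<1$ the
supremum is over the empty set once $r$ exceeds the diameter of $\Theta$.
\end{remark}

\begin{remark}\label{rem:conv}
We have made four conventions of \cite{Goda} explicit.
\begin{enumerate}
\item[(a)] The orders in [T] are printed with $O$ in \cite[Remark 3.4]{Goda}, but
are used there as exact orders. Non-negativity of $\psi$ enters through the
positive constants $c_j$ in the proof of \cite[Theorem 3.5]{Goda}. We need it only
for $\gamma<0$.
\item[(b)] Condition [AH2] is printed with derivatives in $\theta$, but
\cite[Lemmas A.2 and A.3]{Goda} also use bounds for $\partial_\nu\partial_\theta$
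and $\partial_\nu\partial^2_\theta$. The set $\calD$ records this. The two readings
coincide when $\nu$ enters only through $A_{ij}$ and $B_{ij}$, as in both models of
\cite[Section 5]{Goda}.
\item[(c)] In \cite{Goda}, normality is obtained by applying
\cite[Corollary 4.2]{Clinet} to the submodel. That result concerns an interior
point of a model without nuisance parameter, and it uses the information identity
\cite[Remark 2.5]{Clinet}. This is what [R] records.
\item[(d)] The law of $X_0$ is not specified in \cite{Goda}. The moment condition
in Section \ref{sec:model} is the one needed to integrate [V2] over the initial
state.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:ex}

We show that no proof can dispense with (a), (b) or (c). In each example $d=1$,
$A=0$, $B=g=1$, and the marks, if any, are i.i.d. The data thus form a marked
Poisson process, whose true rate is $1$. We may recode the marks into a bounded
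set, so that the conditions of \cite[Section 2]{Goda} hold with $f_X=0$.

\begin{example}[Tuning]
Take the rate $1+\psi$ with $\psi\in[0,\frac12]$. Then
$P[\tilde\psi_T=0]\to\frac12$. Hence $T^{(2-q)/2}b_T\to^p\infty$ fails if
$\alpha_T=e^{-T}$ and $\epsilon_T=T^{-1/2}$, or if $\gamma<0$ and
$\epsilon_T=e^{-T}$. Next allow $|\psi|\le\frac12$, with $\gamma<0$ and
$\epsilon_T=T^{-1/2}$. When $T$ is a square, there are exactly $T-\sqrt T$ points
with probability of order $T^{-1/2}$. On that event the weight vanishes and the
selection is wrong.
\end{example}

\begin{example}[Derivatives in $\nu$]
Let a mark consist of a fair sign $\sigma$ and an independent label $n\ge1$ with
probability proportional to $n^{-3/2}$. Relative to this law take the densities
$1+\psi\sigma h(4^n\nu)$, where $\psi\in[0,\frac14]$ and $\nu\in(0,1)$. Here
$h\colon\real\to[1,2]$ is smooth and $4$-periodic, with $h=1$ on $[0,1]$ and $h=2$
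on $[2,3]$. All the hypotheses hold except the bounds on derivatives in $\nu$.

Let $S_n$ be the sum of the signs with label $n$. Choosing the digits of $\nu$ in
base $4$ gives $W:=\sup_\nu\sum_nS_nh(4^n\nu)=\sum_n(S_n+S_n^+)$. The $S_n$ are
independent and $ES_n^+\asymp\min(Tn^{-3/2},T^{1/2}n^{-3/4})$, so
$EW\asymp T^{2/3}$ and $\operatorname{Var}W=O(T)$. If there are $N_T$ points, the
log-likelihood ratio maximized over $\nu$ lies between $\psi W-4\psi^2N_T$ and
$\psi W$. Thus $\tilde\psi_T\ge W/(16N_T)$, which is of order $T^{-1/3}$, and
$\sqrt T$-consistency fails.
\end{example}

\begin{example}[Regularity]
For the rate $\phi\in[1,2]$ with $\phi^*=1$, the error is non-negative, so [R]\,(i)
is needed. Now let $h=\theta^1-\theta^{1*}$ range over $(-\frac14,\frac14)$. For
the rate $1+\nu h$ with $\nu\in(1,2)$, we find
$-\partial^2_\tau\bbY(\theta^*,\nu^*)=(\nu^*)^2$. The asserted limit would depend
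on the arbitrary point $\nu^*$, so [R]\,(ii) is needed.

Finally, let $\varphi$ be the standard normal density, and take the mark density
$(1-h^2)\varphi(y-h)+h^2\varphi(y-1/h)$. Its logarithm is
$\log\{(1-h^2)\varphi(y-h)\}$ plus a remainder. The remainder and its derivatives
in $h$ are $O(|h|^n)$ for every $n$ on $\{4|hy|\le1\}$, and are bounded by
polynomials in $|y|$ elsewhere. So [AH1]--[AH3] hold and $\Lambda=3$, whereas the
score has variance $1$. The Taylor expansion in Appendix \ref{sec:proofs3} then
gives the limit $N(0,\frac19)$ instead of $N(0,\frac13)$, so [R]\,(iii) is needed.
\end{example}

\appendix
\section{Proofs}\label{sec:proofs}

The positive constants $c$ and $C$ may change from line to line. They may depend on
an exponent $p$, but never on $\vt$ or on a time variable.

\subsection{Proofs of Section \ref{sec:po}}\label{sec:proofs3}

\begin{proof}[Proof of Theorem \ref{thm:po} (i)]
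By \eqref{key},
\begin{equation}\label{basic}
 l_T(\theta,\nu)\ge l_T(\theta^*,\nu)\quad\Longrightarrow\quad
 \sqrt T|\theta-\theta^*|\le R_T/\chi .
\end{equation}
This applies to $\tilde\vt_T$ and $\bar\vt_T$ and gives their moment bounds.
Bounded ranges of $T$ cause no difficulty here or below, since $\Theta$ is bounded.

Put $\beta=(1-q+\gamma-a)/2>0$, and fix $\delta\in(0,\frac12)$ with
$(2+|\gamma|)\delta<\beta$. Let $\Omega_T=\{R_T\le\chi T^\delta\}$. By Markov's
inequality, $P[\Omega_T^c]\le C_LT^{-L}$ for every $L$. We argue on $\Omega_T$, for
$T$ beyond a deterministic threshold.

We have $|\tilde\theta_T-\theta^*|\le T^{\delta-1/2}$. For $j\in\calJ^1$, the
number $|\epsilon_T+\tilde\theta^0_j|$ is bounded away from $0$ and $\infty$. For
$j\in\calJ^0$ it is at most $CT^{\delta-1/2}$, and it is at least $cT^{-1/2}$ if
$\gamma<0$. Hence
\begin{equation}\label{weights}
 a_T\le C\alpha_T,\qquad
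 T^{(2-q)/2}b_T\ge cT^{\beta-|\gamma|\delta}>4T^{2\delta}
 \ge(2\sqrt T|\tilde\psi|)^{2-q},
\end{equation}
which proves the claims on $a_T$ and $b_T$.

Step 2 consists of separate problems for $\phi$, $\psi$ and $\nu^0$. Comparing
$\hat\phi$ with $\tilde\phi$ gives $|\hat\phi-\tilde\phi|^2\le Ca_T$, so no
component of $\hat\phi$ vanishes. Comparing $\hat\psi$ with $0$, and using
$|\psi|^q\le\sum_j|\psi_j|^q$, gives
\[
 |\hat\psi|^2+b_T|\hat\psi|^q\le2|\tilde\psi||\hat\psi| .
\]
If $\hat\psi\ne0$, this yields first $|\hat\psi|\le2|\tilde\psi|$ and then
$b_T\le(2|\tilde\psi|)^{2-q}$, contrary to \eqref{weights}. Thus
$\hat\calJ^0_T=\calJ^0$.

The point $(\theta^*,\check\nu_T)$ is therefore admissible in Step 3, and
\eqref{basic} applies to $\check\vt_T$. In particular no component of $\check\phi$
vanishes, so $\check\calJ^0_T=\calJ^0$ on $\Omega_T$. Finally,
\[
 \|\sqrt T(\check\theta_T-\theta^*)\|_p
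 \le\|R_T\|_p/\chi+C\sqrt T\,P[\Omega_T^c]^{1/p}\le C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:po} (ii)]
Let $\tau_T$ and $\nu_T$ be the components of either estimator. On $\Omega_T$ and
for large $T$, the point $\tau_T$ is within $T^{\delta-1/2}$ of $\tau^*$, hence
interior. It maximizes $l_T$ for $\psi=0$ and $\nu=\nu_T$, so $\partial_\tau l_T$
vanishes there. Thus $\Delta_T=\Lambda_T\sqrt T(\tau_T-\tau^*)$, where $\Lambda_T$
is the average of $-T^{-1}\partial_\tau^2l_T$ over the segment from $\tau^*$ to
$\tau_T$. Since $\Lambda_T\to^p\Lambda$, Slutsky's lemma concludes.
\end{proof}

\subsection{Proofs of Section \ref{sec:app}}

We first read off from [V2] the moments that $V$ controls.

\begin{lemma}\label{lem:V}
We have $\int V\,d\pi<\infty$ and $\sup_tEV(Z_t)<\infty$. Moreover,
$V(w,x)\ge\exp(c\ip Aw+\eta f_X(x))\ge1$ on $\bar K\times\bbX$.
\end{lemma}

\begin{proof}
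For the first claim, apply [V2] to $F=V\wedge n$, let $t\downarrow0$, and then let
$n\to\infty$. The second follows from [V2] with $F=V$.

For $w\in K$ put $\Psi_w(t)=\ip A{e^{-tB}w}\ge0$. It remains to show that
$\Psi_w(0)\le C\ip vw$. Fix $x$. By [V2] there are $M$ and $t_0$ such that, from
any initial state $(w,x)$ with $\ip vw\le1$,
\begin{equation}\label{tight}
 P[|\calE_t|\le M]\ge\tfrac12,\qquad t\ge t_0 .
\end{equation}
Since $\ip A{\calE_t}\ge\Psi_w(t)$, we get $\sup_{t\ge t_0}\Psi_w(t)\le C$. The
$\Psi_w$ lie in a finite-dimensional space of bounded analytic functions, so
$\sup_{t\ge0}\Psi_w(t)\le C$ by equivalence of norms. If $\ip vw>0$, scaling gives
the claim. If $\ip vw\le0$, scaling gives $\Psi_w\equiv0$. Then starting from $nw$
instead of $0$ only translates $\calE_t$ by $ne^{-tB}w$, and \eqref{tight} for all
$n$ forces $w=0$.
\end{proof}

Call a family of random functions $\zeta^i_t(y)$ \emph{tame} if, for each $p$, the
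expectation $E\int|\zeta^i_t(y)|^pQ_i(X_{t-},dy)$ is bounded uniformly in all
indices, including $t$ and $\vt$. For variables that do not involve $y$, this means
$L^{\infty-}$-bounded. Sums, products and $Q_i$-integrals of tame families are
tame. By Lemma \ref{lem:V} and [AH2], $\sup_tEe^{\eta f_X(X_t)}<\infty$ and the
true intensity $\lambda^i_t$ is tame. The same holds for $\bar N'$.

We use two standard inequalities. Let $\hat N^i$ be the compensator of $\bar N^i$
and $\tilde N^i=\bar N^i-\hat N^i$. For predictable $\zeta$ and $p\ge2$, the
Burkholder--Rosenthal inequality (see \cite{MR}) states that
\[
 E\Big|\int\zeta\,d\tilde N^i\Big|^p\le
 CE\Big(\int\zeta^2d\hat N^i\Big)^{p/2}+CE\int|\zeta|^pd\hat N^i .
\]
If $\zeta$ is also tame, and $m(t)\in[0,1]$ is deterministic with integral $I$,
Minkowski's inequality turns this into
\begin{equation}\label{BR}
 \Big\|\int m\zeta\,d\tilde N^i\Big\|_p\le C(I^{1/2}+I^{1/p}).
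\end{equation}
Next, let $p>\dim\Xi$, and let $F$ be a continuous function in $W^{1,p}$ on the
bounded convex set $\Xi$. By the Sobolev--Morrey inequality \cite[Chapter 4]{AF},
the oscillation of $F$ is at most $C\|\partial_\vt F\|_{L^p(\Xi)}$. Hence
\begin{equation}\label{sob}
 \sup_\Xi|F|^p\le C\int_\Xi(|F|^p+|\partial_\vt F|^p)\,d\vt .
\end{equation}

For $u<t$, let $\lambda^{i,u}_t(\vt)$ be given by \eqref{intensity} with the
integral restricted to $(u,t)$.

\begin{lemma}\label{lem:tame}
There is $r>0$ such that, for $D\in\calD$, the following are tame for both $\bar N$
and $\bar N'$:
\[
 D\lambda^i_t(\vt),\quad \frac1{\lambda^i_t(\vt)},\quad
 \frac1{\lambda^{i,u}_t(\vt)},\quad D\log f^i_t(y,\vt),\quad
 e^{r(t-u)}D(\lambda^i_t-\lambda^{i,u}_t)(\vt).
\]
\end{lemma}

\begin{proof}
Write $e^{-sB_{ij}(\vt)}$ as a Cauchy integral over a fixed contour in the open
right half-plane that encloses all the spectra. This gives
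$|Dk_{ij}(s,\vt)|\le Ce^{-rs}$ for some $r>0$.

Let $G(y)=\sup|Dg_{ij}(y,\vt)|$, the supremum being over $i,j,D,\vt$. As [AH2]
holds for every exponent, $G^p\le Ce^{(\eta\wedge\bar c)f_X}$. So $G$ is tame by
[V1] and Jensen's inequality. By \eqref{BR} for the martingale part and Minkowski's
inequality for the compensator,
\[
 U_t=\sum_j\int_{\{s\le t\}}e^{-r(t-s)}G(y)\,\bar N^j(ds,dy)
\]
is tame. Now
\begin{gather*}
 |D\lambda^i_t(\vt)|\le|D\mu_i(X_{t-},\vt)|+CU_t,\qquad
 |D(\lambda^i_t-\lambda^{i,u}_t)(\vt)|\le Ce^{-r(t-u)}U_u,\\
 \lambda^i_t(\vt)\ge\lambda^{i,u}_t(\vt)\ge\mu_i(X_{t-},\vt).
\end{gather*}
The continuous function $\mu_i(x,\cdot)$ is positive at $\vt^*$, and [AH2] keeps
its non-zero values away from $0$. It therefore never vanishes. All the claims now
follow from [AH2].\footnote{At the observed marks $p_i$ has no zero in $\bar\Xi$
either, so $l_T$ is smooth. Indeed $p_i>0$ at $\vt^*$, and by [AH2]
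$\int_\Xi|\partial_\vt\log p_i|^p\,d\vt<\infty$ almost surely. Hence the
oscillation of $\log(p_i+\varepsilon)$ stays bounded as $\varepsilon\downarrow0$.}
\end{proof}

For $D\in\calD$ and $\vt\in\Xi$, compensation gives
\begin{align}
 Dl_T(\vt)&=\sum_i\int_{(0,T]\times\bbX}D\log f^i_t(y,\vt)\,\tilde N^i(dt,dy)
 +\int_0^TH_t\,dt,\label{dec}\\
 H_t&=\sum_i\Big\{\lambda^i_t\int D\log f^i_t(y,\vt)\,Q_i(X_{t-},dy)
 -D\lambda^i_t(\vt)\Big\}.\notag
\end{align}

\begin{lemma}\label{lem:lln}
If $D$ has order at least one, then
$\big\|\int_0^T(H_t-EH'_0)\,dt\big\|_p\le C\sqrt T$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Put $F_t=H_t-EH'_0$. We first show that
\begin{equation}\label{forget}
 \|E[F_t\,|\,\calF_s]\|_p\le Ce^{-c(t-s)},\qquad 0\le s<t .
\end{equation}
The variable $H_t$ is a polynomial in $\lambda^i_t$, $1/\lambda^i_t(\vt)$,
derivatives of $\lambda^i_t(\vt)$, and tame functions of $X_{t-}$. Let
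$u=(s+t)/2$, and define $H^u_t$ by replacing every $\lambda^i_t$ by
$\lambda^{i,u}_t$. By Lemma \ref{lem:tame}, $H_t$ and $H^u_t$ are tame, and
\begin{equation}\label{trunc}
 E|H_t-H^u_t|+E|H'_t-H'^u_t|\le Ce^{-r(t-u)} .
\end{equation}
Now $H^u_t$ depends only on $X_u$ and on the points after $u$. Its conditional law
given $\calF_s$ and the law of $H'^u_t$ are thus the images of $P^{u-s}(Z_s,\cdot)$
and $\pi$ under the same kernel. By [V2], their total variation distance is at most
$C(1+V(Z_s))e^{-c(u-s)}$. Any two laws on $\real$ with finite variance satisfy
\[
 \Big|\int x\,d(P_1-P_2)\Big|\le
 \|P_1-P_2\|_{\mathrm{TV}}^{1/2}\Big(\int x^2\,d(P_1+P_2)\Big)^{1/2}.
\]
Taking expectations, with the Cauchy--Schwarz inequality and Lemma \ref{lem:V}, we
obtain
\[
 E\big|E[H^u_t\,|\,\calF_s]-EH'^u_t\big|\le Ce^{-c(u-s)} .
\]
With \eqref{trunc}, this proves \eqref{forget} for $p=1$. The general case follows
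from $E|W|^p\le(E|W|)^{1/2}(E|W|^{2p-1})^{1/2}$, because $F_t$ is tame.

Let $S_t=\int_0^tF_s\,ds$, let $p$ be even, and put
$\sigma=\sup_{t\le T}\|S_t\|_p<\infty$. Two applications of the chain rule give,
for $t\le T$,
\[
 S_t^p=p(p-1)\int_0^t\!\int_s^tS_s^{p-2}F_sF_{s'}\,ds'\,ds .
\]
Condition the integrand on $\calF_s$, and use H\"older's inequality and
\eqref{forget}. This gives $\sigma^p\le CT\sigma^{p-2}$, that is,
$\sigma\le C\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
By \eqref{dec} for $\bar N'$, we have $\bbY(\vt)=E[l'_1(\vt)-l'_1(\vt^*)]$, and
$Dl'_1(\vt)$ is tame with mean $EH'_0$. By \eqref{sob},
$\sup_\Xi|\partial_\theta^nl'_1|$ is integrable for $n\le2$. Dominated convergence
shows that $\partial_\theta^n\bbY$ exists and is continuous on $\bar\Xi$. By
Fubini's theorem, $D\bbY=EH'_0$ as a weak derivative for every $D\in\calD$ of
positive order. For such $D$ and $T\ge1$, the decomposition \eqref{dec}, the bound
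\eqref{BR} with $m=1_{(0,T]}$ and Lemma \ref{lem:lln} give
\[
 \|D(l_T-T\bbY)(\vt)\|_p\le C\sqrt T .
\]
Apply \eqref{sob} to $\partial^n_\theta(l_T-T\bbY)$, $n=1,2$, and take
expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R_T=T^{-1/2}\sup_\Xi|\partial_\theta(l_T-T\bbY)|$. Apply the mean value
theorem to $l_T-T\bbY$ on the segment from $(\theta^*,\nu)$ to $(\theta,\nu)$. With
[AH3] and $\bbY(\theta^*,\nu)=0$, it yields \eqref{key}. So Assumption
\ref{asm}\,(i) follows from Theorem \ref{thm:est}.

Now assume [R], and put $\Lambda(\nu)=-\partial_\tau^2\bbY(\theta^*,\nu)$. As
$\tau^*$ is interior, [AH3] shows that the eigenvalues of $\Lambda(\nu)$ are at
least $2\chi$. At $(\theta^*,\nu)$, condition [R]\,(iii) gives
$\int\partial_\tau^nf^i_t\,d\rho=\partial_\tau^n\lambda^i_t$ for $n=1,2$. By [AH1],
the set $\{f^i_t=0\}$ does not contribute to these integrals. In \eqref{dec} we
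therefore have $H_t=0$ for $D=\partial_\tau$, and
\[
 H_t=-\sum_i\lambda^i_t\int(\partial_\tau\log f^i_t)^{\otimes2}\,Q_i(X_{t-},dy)
 \qquad\text{for }D=\partial^2_\tau .
\]
Thus $M_T=\partial_\tau l_T(\theta^*,\nu)$ is a square-integrable martingale, and
$T^{-1}\langle M\rangle_T\to^p\Lambda(\nu)$ by Lemma \ref{lem:lln}. By [R]\,(ii),
$M$ does not depend on $\nu$, so neither does $\Lambda=\Lambda(\nu)$. Tameness
gives Lyapunov's condition $T^{-2}E\sum_{t\le T}|M_t-M_{t-}|^4\to0$. By the
martingale central limit theorem \cite[Section VIII.3]{JS}, these two limits imply
$T^{-1/2}M_T\to^dN(0,\Lambda)$.

The last requirement of Assumption \ref{asm}\,(ii) follows from Theorem
\ref{thm:est} with $n=2$ and the uniform continuity of $\partial^2_\theta\bbY$.
Theorem \ref{thm:po} now gives all the assertions.
\end{proof}

\end{document}
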